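# Macroscopic Thermalization of Every Compound State in the Weakly Coupled Two-Body Random Interaction Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fermions on $m$ nearly equidistant orbitals are considered, with a Gaussian two-body interaction of strength $\lambda m^{-3/2}$ in units of the bandwidth. It is proved that for small $\lambda$ and $m\ge\lambda^{-5}$, with probability at least $1-e^{-m}$, the coarse-grained occupation numbers of *every* eigenstate follow the Fermi–Dirac distribution, up to an error which vanishes with $\lambda$. Every initial state with a small spread of the energy density reaches this distribution, in the time average, within a time of order $\lambda^{-2}$. As a consequence, the statistical formula for one-body transition strengths, smoothed over orbitals and final energies, holds for each individual compound state. It is also shown that, at fillings bounded away from 0 and 1, the "correlation resonance" summed over orbitals exceeds the diagonal approximation by an unbounded factor.

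## 1. Introduction

Transition amplitudes between compound states of heavy nuclei and atoms are usually calculated statistically. The theory tested by Flambaum, Gribakin and Izrailev [1] expresses their mean squares through occupation numbers, which in applications are taken from the Fermi–Dirac formula. This presupposes that a single eigenstate of an isolated system is already in thermal equilibrium. The Two-Body Random Interaction Model (TBRIM) was introduced in [2] to examine this assumption, and there is much numerical and heuristic support for it [2–4]. In modern terms it is the eigenstate thermalization hypothesis [5] for macroscopic observables [6].

The difficulty is to treat *every* eigenstate. That most states of a given energy have Fermi–Dirac occupation numbers is a matter of counting, and is true even for free particles. Free particles, however, also have exponentially rare eigenstates with any other distribution, and for this reason they do not relax. One has to show that an interaction with only about $m^4$ random parameters leaves no such exception among $2^m$ eigenstates. As stressed in [1], the shortage of parameters makes the components of the eigenstates correlated, so they cannot be treated as independent random variables.

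Earlier rigorous results concern different situations. Thermalization of all eigenstates is known for Wigner matrices [7], and for degenerate Hamiltonians with a very weak generic perturbation of a nonlocal, many-body kind [8]. For free lattice fermions it is known for the spatial density (see [9] and references therein), although the occupation numbers are then conserved. For the related Sachdev–Ye–Kitaev model, the free energy and the delocalization of eigenvectors have recently been established [10]. For a weakly interacting Fermi gas, the kinetic decay of correlations has been derived for states close to equilibrium [11]. None of these results excludes exceptional occupation numbers in the eigenstates of a two-body Hamiltonian.

In this paper we exclude them in the TBRIM with Gaussian couplings. The coupling must be small, but need not decrease with the size of the system. The result covers the whole spectrum and all particle numbers. It concerns occupation numbers averaged over many neighbouring orbitals, not those of single orbitals.

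We show that a long stay away from equilibrium has a total statistical weight smaller than that of one quantum state. Several known ideas are used. The reduction to a non-unitary evolution is the interpolation argument behind the trace inequalities of [12]. The bilocal variables are those of the Sachdev–Ye model [13], taken on the Keldysh contour. Our bound on the resulting oscillating integral is modelled on the Pólya–Ehrenpreis–Martineau theorem on analytic functionals [14]. It is proved by a Hamilton–Jacobi comparison, in the spirit of [15].

Section 2 describes the model and the results. In Section 3 the problem is reduced to a Grassmann integral, which is estimated in Sections 4 and 5. Section 6 shows how the Fermi–Dirac distribution emerges. In Section 7 we return to the compound states and their transition strengths.

## 2. The model and the results

Let us consider, on the Fock space of $m$ orbitals,

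$$H=H_0+\lambda\hat V,\qquad H_0=\sum_\alpha\epsilon_\alpha\hat n_\alpha,\qquad \hat V=m^{-3/2}\sum_{\alpha<\beta,\ \gamma<\delta}V_{\alpha\beta\gamma\delta}\,a_\alpha^\dagger a_\beta^\dagger a_\delta a_\gamma .$$

Here $V$ is a real symmetric matrix indexed by pairs of orbitals. Its independent entries are centred Gaussian variables, of variance 1 off the diagonal and 2 on it. We assume $|\epsilon_\alpha-\alpha/m|\le1/m$. This includes the spectrum $d_0(\alpha+1/\alpha)$ of [1], with $d_0=1/m$. Eigenstates are always taken with a definite particle number $n$.

A *profile* is a measurable function $\nu:[0,1]\to[0,1]$. With the distance

$$d(\nu_1,\nu_2)^2=\int_0^1\Big|\int_0^x(\nu_1-\nu_2)\,d\epsilon\Big|^2dx,$$

which describes weak convergence, the profiles form a compact space $\mathcal P$. Let $\hat\nu$ be the operator-valued profile equal to $\hat n_\alpha$ on $((\alpha-1)/m,\alpha/m]$.

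Let $\mathcal F\subset\mathcal P$ consist of the Fermi–Dirac functions $(1+e^{a+b\epsilon})^{-1}$, $a,b\in\mathbb R$, and of their limits, the indicators of $[0,\epsilon_F]$ and $[\epsilon_F,1]$. The difference of two such functions changes sign at most once. Therefore $f\in\mathcal F$ is determined by its particle and energy densities $\mathsf p(f)=(\int f,\int\epsilon f)$. We denote by $f_{n,E}$ a member of $\mathcal F$ whose densities are closest to $(n/m,E/m)$.

**Theorem 1.** *For every $\delta>0$ there are $K,\lambda_0>0$ such that the following holds with probability at least $1-e^{-m}$, whenever $0<\lambda\le\lambda_0$ and $m\ge\lambda^{-5}$. For all $n$, all real $E$, all normalized $n$-particle states $\psi$ and all $T\ge K\lambda^{-2}$,*

$$\frac1T\int_0^T\langle\psi|e^{iHt}\,d(\hat\nu,f_{n,E})^2\,e^{-iHt}|\psi\rangle\,dt\le\delta+K\,\frac{\|(H-E)\psi\|^2}{m^2}.\tag{1}$$

*In particular, every eigenstate of energy $E$ satisfies $\langle d(\hat\nu,f_{n,E})^2\rangle\le\delta$.*

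The state $\psi$ may depend on $V$ in any way. Note also that (1) controls the quantum fluctuations of the profile as well as its mean.

Now let $|1\rangle$ be an eigenstate of energy $E_1$, and let $|2\rangle$ run over an orthonormal eigenbasis. Following [1], we compare the transition strength with its diagonal part:

$$S_{\alpha\beta}^{12}=|\langle2|a_\beta^\dagger a_\alpha|1\rangle|^2,\qquad S_{d,\alpha\beta}^{12}={\sum_i}'\,|\langle i|1\rangle|^2\,|\langle i'|2\rangle|^2 .$$

The sum is over the Slater basis states $|i\rangle$ with $\alpha$ occupied and $\beta$ empty, and $|i'\rangle=a_\beta^\dagger a_\alpha|i\rangle$. Let $S(\Lambda)$ and $S_d(\Lambda)$ be $m^{-2}$ times the sums of these two quantities over $\alpha\ne\beta$ and over the resonant final states, $|E_2-E_1-\epsilon_\beta+\epsilon_\alpha|\le\Lambda\lambda$.

**Theorem 2.** *(a) For every $\delta>0$ there is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$ and $m\ge\lambda^{-5}$, with probability at least $1-2e^{-m}$ every eigenstate $|1\rangle$ satisfies*

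$$\Big|\frac1{m^2}\sum_{\alpha\ne\beta}\sum_2S^{12}_{\alpha\beta}\,g(\epsilon_\alpha,\epsilon_\beta,E_2-E_1)-\iint f(\epsilon)[1-f(\epsilon')]\,g(\epsilon,\epsilon',\epsilon'-\epsilon)\,d\epsilon\,d\epsilon'\Big|\le\delta .$$

*Here $f=f_{n,E_1}$, and $g$ is any function with $|g|\le1$ and Lipschitz constant at most 1.*

*(b) Fix $\delta,\Lambda>0$. With probability tending to 1 as $m\to\infty$, uniformly in $m^{-1/5}\le\lambda\le1$, every eigenstate with $\delta\le n/m\le1-\delta$ satisfies*

$$S(\Lambda)\ge\frac{n(m-n)}{m^2}-\frac C{\Lambda^2},\qquad S_d(\Lambda)\le\delta,$$

*where $C$ is an absolute constant.*

In [1] the enhancement $S/S_d$, averaged over the spreading width, was estimated to approach 2, while the numerical data showed a higher spike at the centre. Part (b) shows that the enhancement at the centre is unbounded.

## 3. Time averages and non-unitary evolution

The main step is the following operator inequality.

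**Proposition 3.** *Let $\phi$ be a continuous real polynomial of degree at most 2 on $\mathcal P$, with $\phi\le0$ on $\mathcal F$. For every $\delta>0$ and every sufficiently large $K$ there is $\lambda_0>0$ such that, for $\lambda\le\lambda_0$, $m\ge\lambda^{-5}$ and $T=K\lambda^{-2}$,*

$$\frac1T\int_0^Te^{iHt}\phi(\hat\nu)e^{-iHt}dt\le6\delta$$

*with probability at least $1-3e^{-3m}$.*

Constants $\kappa,J,L,K$ will be chosen in this order. In Sections 3–5, $C$ may depend on them and on $\phi$. The symbol $o(1)$ refers to $\lambda\to0$, uniformly in $m\ge\lambda^{-5}$. Thus $T\to\infty$ and $T\le Km^{2/5}$.

Let $\mathrm{Op}$ map a monomial in Grassmann variables $\bar\psi_\alpha,\psi_\alpha$ to the antisymmetrized product of the corresponding $a_\alpha^\dagger,a_\alpha$. For example, $\mathrm{Op}(\bar\psi_\alpha\psi_\alpha)=\hat n_\alpha-\frac12$. Write $\hat V=\mathrm{Op}(v)$.

We divide $(0,1]$ into $J$ equal bands $I_j$ and put $B_j=\{\alpha:\alpha/m\in I_j\}$. On functions constant in each band, $\phi$ is a quadratic polynomial in $J$ variables. Define

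$$\mathbf n_j=\frac12+\frac Jm\sum_{\alpha\in B_j}\bar\psi_\alpha\psi_\alpha,\qquad\hat M=m\,\mathrm{Op}\,\phi(\mathbf n).$$

The ordering changes $\hat M/m$ by $O(1/m)$. By uniform continuity, $\|\hat M/m-\phi(\hat\nu)\|\le\delta$ for large $J$ and $m$. With $N=m^{20}$, $\Delta=T/N$ and $h=\kappa\lambda^2$, let

$$U(z)=\Big[\mathrm{Op}\big(e^{\Delta(-i\lambda v+zm\phi(\mathbf n))}\big)\,e^{-i\Delta H_0}\Big]^N .$$

We shall prove that for a suitable $\kappa>0$, all large $J$, any $L,K$, and sufficiently small $\lambda$,

$$\mathbb E\,\mathrm{tr}\,U(z)^\dagger U(z)\le e^{m(8+4\delta hT)}\qquad(\mathrm{Re}\,z=h,\ |\mathrm{Im}\,z|\le Lh).\tag{2}$$

**Proof of Proposition 3 from (2).** Except with probability $e^{-3m}$, all entries of $V$ are at most $m$ in modulus. The sum of the moduli of the coefficients of a Grassmann polynomial is submultiplicative and bounds the norm of its image under $\mathrm{Op}$. So each factor of $U(z)$ equals $e^{\Delta(-iH+z\hat M)}+O(\Delta^2m^8)$ in the rectangle $0\le\mathrm{Re}\,z\le h$, $|\mathrm{Im}\,z|\le Lh$.

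The subharmonic function $u=\log\|U\|$ is therefore at most $T\|\hat M\|\,\mathrm{Re}\,z+O(m^{-11})$. Let $M_*$ be the largest eigenvalue of the time average of $\hat M$. At $z_0=m^{-5}$, first-order perturbation theory gives $u(z_0)\ge z_0T(M_*-o(1))$.

Consider the harmonic measure of the rectangle seen from $z_0$. Since $\mathrm{Re}\,z$ is harmonic, the right side has mass at most $z_0/h$. The integral of $\mathrm{Re}\,z$ over the horizontal sides is at most $\pi z_0/(2\cosh(\pi L/2))$, by comparison with the harmonic function

$$h\sin\frac{\pi\,\mathrm{Re}\,z}{2h}\,\cosh\frac{\pi\,\mathrm{Im}\,z}{2h}\Big/\cosh\frac{\pi L}2 .$$

Hence, with $\varpi$ the normalized harmonic measure of the right side,

$$M_*\le o(1)+\frac{\pi\|\hat M\|}{2\cosh(\pi L/2)}+\frac1{hT}\int u_+\,d\varpi .$$

By (2) and the inequalities of Jensen and Markov, $\int u_+d\varpi\le m(11/2+2\delta hT)$ except with probability $2e^{-3m}$. It remains to choose $L$ so that the middle term is at most $\delta m$, and $K\ge6/(\kappa\delta)$. ∎

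Let us now average over the interaction. Put $t_k=k\Delta$, $1\le k\le N$. Wick's theorem for the normalized trace gives

$$\mathrm{tr}\,U^\dagger U=2^m\Big\langle\exp\Delta\sum_{\sigma=\pm}\sum_k\big(-i\sigma\lambda v+z_\sigma m\phi(\mathbf n)\big)(\bar\psi_{\sigma k},\psi_{\sigma k})\Big\rangle,$$

where $z_+=z$ and $z_-=\bar z$. The brackets denote a Gaussian Grassmann average, independent for different orbitals. For an orbital of energy $\epsilon$, the contraction $\langle\psi_{\sigma k}\bar\psi_{\sigma'l}\rangle$ equals $\frac12\sigma'e^{-i\epsilon(t_k-t_l)}$, multiplied by $\mathrm{sgn}(k-l)$ if $\sigma=\sigma'$. Here $\mathrm{sgn}\,0=0$.

Since $V$ is real, we add time-reversed copies of the variables. With $k'=N+1-k$, put

$$\Psi_{\sigma1k}=\psi_{\sigma k},\quad\bar\Psi_{\sigma1k}=\sigma\bar\psi_{\sigma k},\quad\Psi_{\sigma2k}=\bar\Psi_{\sigma1k'},\quad\bar\Psi_{\sigma2k}=-\Psi_{\sigma1k'} .$$

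An index $x=(\sigma,\mu,k)$ now specifies one of four *branches* $(\sigma,\mu)$ and a time $t_x=t_k$. With $(e_\epsilon)_{kl}=e^{-i\epsilon(t_k-t_l)}$, the covariance $\langle\Psi_x\bar\Psi_y\rangle$ is

$$C_\epsilon=\tfrac12\big(\mathrm{sgn}(k-l)\,(e_\epsilon)_{kl}\big)\otimes1+\tfrac12e_\epsilon\otimes\Sigma,\tag{3}$$

where $\Sigma$ exchanges the two values of $\sigma$. We introduce the commuting variables

$$\mathbf G_{j,xy}=\frac1m\sum_{\alpha\in B_j}\Psi_{\alpha x}\bar\Psi_{\alpha y},\qquad\mathbf G_{xy}=\sum_j\mathbf G_{j,xy}.$$

Write $V=(V'+V'^{\mathsf T})/\sqrt2$, with $V'$ from the Gaussian unitary ensemble of unit variance. Transposition corresponds to the substitution $(\bar\psi,\psi)\to(-\psi,\bar\psi)$. So the interaction term in the exponent is $-i\lambda\Delta\,2^{-1/2}\sum_x\sigma_xv_x$, where $v_x$ is the symbol for $V'$ evaluated at $(\sigma_x\bar\Psi_x,\Psi_x)$. Summation over the four orbital indices gives

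$$\mathbb E\,v_xv_y=\tfrac14\big(m\,\mathbf G_{xy}^2\mathbf G_{yx}^2+r_{xy}\big).$$

The remainder comes from the ordering terms in $v$. Each of them contains a Kronecker symbol and leaves at most three free indices. Thus $r_{xy}$ is a polynomial of degree at most 3 in $\mathbf G_{xx},\mathbf G_{xy},\mathbf G_{yx},\mathbf G_{yy}$, with bounded coefficients. We obtain the exact formula

$$\mathbb E\,\mathrm{tr}\,U^\dagger U=2^m\langle e^{m\Phi(\mathbf G)}\rangle,\tag{4}$$

$$\Phi(G)=-\frac{\lambda^2\Delta^2}{16}\sum_{x,y}\sigma_x\sigma_y\Big(G_{xy}^2G_{yx}^2+\frac{r_{xy}}m\Big)+\frac\Delta2\sum_xz_{\sigma_x}\phi(n^x),\tag{5}$$

where $n^x_j=\frac12-J\sigma_xG_{j,xx}$.

## 4. Free particles in an arbitrary external field

For a family $A=(A_j)$ of complex $4N\times4N$ matrices, write $A\cdot G=\sum_j\mathrm{tr}\,A_jG_j$. In this section we estimate $u_0(A)=\langle e^{mA\cdot\mathbf G}\rangle$ for all $A$.

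First we need a suitable norm. On each branch let $(Fc)(\omega)=\sum_ke^{i\omega t_k}c_k$, regarded as an element of $L^2(-\pi/\Delta,\pi/\Delta)$. Functions of $\omega$ act by multiplication. With $\chi(\omega)=\max(1,|\omega|)^{-1/2}$, put

$$\tilde A=\chi FAF^\dagger\chi,\qquad\|A\|_\circ=T^{1/4}\|\tilde A\|_{4/3},$$

where $\|\cdot\|_q$ is the Schatten norm. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\circ$, and

$$[G]^4=\frac{\Delta^2}T\sum_{x,y}|G_{xy}|^4+\frac\Delta T\sum_x|G_{xx}|^4 .$$

For families we write $[G]^4=\sum_j[G_j]^4$ and $p(A)=\sum_j\|A_j\|_\circ^{4/3}$. The standard facts on Schatten norms used below can be found in [16].

**Lemma 4.** *(i) A matrix unit has norm $\|\cdot\|_\circ$ at most $CT^{1/4}\log m$. (ii) For any function $b(\omega)$, $\|b\tilde A\|_1\le C\|b\|_{L^4}\|A\|_\circ$. (iii) $[G]\le C\|G\|_*$.*

*Proof.* (i) The norm equals $T^{1/4}\int\chi^2$.

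(ii) The periodic function $Fc$ is unchanged by convolution with $Tg(T\omega)$, where $g$ is a fixed Schwartz function whose Fourier transform equals 1 on $[-1,1]$. The periodic extension of $\chi$ obeys $\chi(\omega)\le\chi(\omega')(1+|\omega-\omega'|)^{1/2}$. The Cauchy–Schwarz inequality then gives $|\chi Fc(\omega)|^2\le CT\|\chi Fc\|^2$. In other words, the projection $\Pi$ on the range of $\chi F$ has a kernel bounded by $CT$ on the diagonal. Hence

$$\|b\Pi\|_4^4\le\mathrm{tr}\,\Pi|b|^4\Pi\le CT\|b\|_{L^4}^4 .$$

Apply Hölder's inequality to $b\tilde A=b\Pi\tilde A$.

(iii) Consider the analytic family of maps $A\mapsto\chi^sFAF^\dagger\chi^s$, with entrywise $\ell^q$ norms on $A$. At $\mathrm{Re}\,s=2$ it maps $\ell^1$ to the trace class with norm at most $C$. At $\mathrm{Re}\,s=0$ it maps $\ell^2$ to the Hilbert–Schmidt class with norm $2\pi/\Delta$. Stein interpolation gives $\|\tilde A\|_{4/3}\le C\Delta^{-1/2}\|A\|_{\ell^{4/3}}$.

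For diagonal $A$ we use $\mathrm{Re}\,s=5/4$ and $3/4$ instead. The two norms are then at most $C$ and $C\Delta^{-1/2}$, because $\int\chi^{5/2}$ and $\int\chi^3$ are bounded. So $\|\tilde A\|_{4/3}\le C\Delta^{-1/4}\|A\|_{\ell^{4/3}}$. Statement (iii) is dual to these two bounds. ∎

**Lemma 5.** *If $X,Y,P$ are Hermitian and $-P\le X\le P$, then $|\det(X+iY)|\le|\det(P+iY)|$.*

*Proof.* By continuity and congruence we may take $P=1$. The determinant is affine in each eigenvalue of $X$, so we may also take $X^2=1$. Then $|\det(X+iY)|^2=|\det(1+(XY)^2)|$. By Weyl's inequality between eigenvalues and singular values, this is at most $\det(1+Y^2)$. ∎

For $\mathrm{Im}\,\zeta\le0$, let $R_\zeta$ act on each branch as the triangular matrix with entries $e^{-i\zeta(t_k-t_l)}$ for $k>l$ and $\frac12$ for $k=l$. For $\zeta=\epsilon-iy$, $y>0$,

$$R_\zeta=F^\dagger r_\zeta F,\qquad r_\zeta(\omega)=\frac{i\Delta}{4\pi}\cot\frac{(\omega-\zeta)\Delta}2 .$$

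The real part of $r_\zeta$ is one half of the periodic Poisson kernel. For $-1\le\epsilon\le2$ and $y\le1$,

$$|r_\zeta|\le\frac C{|\omega-\zeta|},\qquad0<\mathrm{Re}\,r_\zeta\le\frac{Cy}{|\omega-\zeta|^2}.\tag{6}$$

Put $\bar R_j=m^{-1}\sum_{\alpha\in B_j}R_{\epsilon_\alpha-i/T}$ and $G_j^0=(\bar R_j-\bar R_j^\dagger)/2$. Let $1_j$ be the indicator of $I_j$, and $w_j=F^\dagger1_jF$. We define $\mathcal K$ to be the compact convex set of families

$$G_j=G_j^0+Q_j,\qquad Q_j=F^\dagger1_jq_j1_jF,\qquad q_j=q_j^\dagger,\quad\|q_j\|\le\tfrac12 .$$

The operators $q_j$ may mix both branches and frequencies. A Riemann sum estimate, together with $|w_{j,xy}|\le C/(1+|t_x-t_y|)$, gives

$$G^0_{j,xy}=\tfrac12\,\mathrm{sgn}(t_x-t_y)\,w_{j,xy}+O(1/T).\tag{7}$$

By Bessel's inequality, any matrix $W=F^\dagger1_{[0,1]}\,q\,1_{[0,1]}F$ with $\|q\|\le1$ satisfies

$$|W_{xy}|\le1,\qquad\Delta\sum_y|W_{xy}|^2\le2\pi.\tag{8}$$

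Thus $[G]\le C$ on $\mathcal K$. With $X_j$ the Hermitian part of $A_j$, the support function of $\mathcal K$ is

$$\mathsf s(A)=\max_{G\in\mathcal K}\mathrm{Re}\,A\cdot G=\mathrm{Re}\,A\cdot G^0+\mathsf s_0(A),\qquad\mathsf s_0(A)=\tfrac12\sum_j\|1_j\tilde X_j1_j\|_1 .$$

**Proposition 6.** *Uniformly in $A$,* $\ m^{-1}\log|u_0(A)|\le\mathsf s(A)+o(1)\,p(A)+3$.

*Proof.* We have $\bar\Psi=\mathcal T\Psi$, where the antisymmetric orthogonal matrix $\mathcal T$ reverses time and rotates the branches. Put $A^\sharp=\mathcal T^{-1}A^{\mathsf T}\mathcal T$. The Gaussian integral is a Pfaffian, and

$$u_0(A)^2=\prod_j\prod_{\alpha\in B_j}\det\big(1+C_{\epsilon_\alpha}(A_j+A_j^\sharp)\big).$$

The operator $FA^\sharp F^\dagger$ is the transpose of $FAF^\dagger$, conjugated by a unitary which commutes with functions of $\omega$. So $\sharp$ preserves $\mathsf s$ and $p$. It therefore suffices to prove, for one band and one matrix $A=X+iY$ with $X,Y$ Hermitian, that

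$$\frac1m\sum_{\alpha\in B_j}\log|\det(1+C_{\epsilon_\alpha}A)|\le\mathrm{Re}\,\mathrm{tr}\,G_j^0A+\tfrac12\|1_j\tilde X1_j\|_1+\frac{4|B_j|}m+o(1)\big(1+\|A\|_\circ^{4/3}\big).\tag{9}$$

*Step 1: making the field dissipative.* For $0<\theta<1$ put $d=1_j+\theta(1-1_j)$. Since $d\chi F$ is injective, there is a unique Hermitian $P$ with $d\tilde Pd=|d\tilde Xd|$, and $-P\le X\le P$. By Lemma 4(ii),

$$\mathrm{tr}\,1_j\tilde P\le\|1_jd\tilde Xd\|_1\le\|1_j\tilde X1_j\|_1+C\theta\|A\|_\circ .\tag{10}$$

Put $Z=P+iY$, so that $\|P\|_\circ\le\|Z\|_\circ\le2\theta^{-2}\|A\|_\circ$.

By (3), $C_\epsilon$ and $R_\epsilon$ have the same anti-Hermitian part. Their Hermitian parts are $\frac12e_\epsilon\otimes\Sigma$ and $\frac12e_\epsilon\otimes1$, with $e_\epsilon\ge0$. Lemma 5, applied to the block matrix $\left(\begin{smallmatrix}C_\epsilon&1\\-1&A\end{smallmatrix}\right)$, gives

$$|\det(1+C_\epsilon A)|\le|D(\epsilon)|,\qquad D(\zeta)=\det(1+R_\zeta Z).$$

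*Step 2: leaving the real axis.* For $\mathrm{Im}\,\zeta<0$, the matrix $R_\zeta Z$ has no negative eigenvalue. Indeed, $Z$ has a nonnegative Hermitian part and $R_\zeta^{-1}$ a positive one, so $Z+cR_\zeta^{-1}$ is invertible for $c>0$.

We also have $R_\zeta=\frac12(1+s\mathsf S)(1-s\mathsf S)^{-1}$, where $s=e^{-i\zeta\Delta}$ and $\mathsf S$ is the nilpotent shift. Thus $D$ is a polynomial in $s$ of degree at most $4N$, without zeros in $|s|<1$. Applying $|1-a|\le r^{-1}|1-ra|$, valid for $|a|\le1$ and $0<r<1$, to each factor, we obtain

$$|D(\epsilon)|\le e^4|D(\epsilon-i/T)|.$$

*Step 3: the nonlinear part.* With the principal logarithm, the function

$$\Xi(\zeta)=\mathrm{tr}\,[\log(1+R_\zeta Z)-R_\zeta Z]$$

is holomorphic for $\mathrm{Im}\,\zeta<0$. Both $\mathrm{Re}\,\Xi$ and $|\mathrm{Im}\,\Xi|$ are at most $C\sum\min(|e|,|e|^2)$, summed over the eigenvalues $e$ of $R_\zeta Z$. The nonzero ones are the eigenvalues of $b\tilde Z$, where $b=\chi^{-2}r_\zeta$. Since $|b|\le C/y$, Weyl's inequality gives

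$$\mathrm{Re}\,\Xi,\ |\mathrm{Im}\,\Xi|\le Cy^{-4/3}T^{-1/3}\|Z\|_\circ^{4/3}.\tag{11}$$

Alternatively, by (6), $b$ is the sum of a function of $L^4$ norm at most $Cy^{-3/4}$ and a function bounded by $C$. Apply the Weyl and Ky Fan inequalities with the convex function equal to $t^2$ for $t\le1$ and $2t-1$ for $t\ge1$. Lemma 4(ii) then gives

$$|\mathrm{Im}\,\Xi|\le Cy^{-3/4}\|Z\|_\circ+CT^{-1/3}\|Z\|_\circ^{4/3}.\tag{12}$$

The bound (11) for $\mathrm{Im}\,\Xi$ on discs of radius $1/2T$ implies $|\Xi'(\epsilon-i/T)|\le CT^2\|Z\|_\circ^{4/3}$. We may therefore replace $m^{-1}\sum_{\alpha\in B_j}\mathrm{Re}\,\Xi(\epsilon_\alpha-i/T)$ by the integral over the interval $\bigcup_{\alpha\in B_j}[(\alpha-1)/m,\alpha/m]$, with error $CT^2m^{-1}\|Z\|_\circ^{4/3}$.

By Cauchy's theorem we move this integral down to $y=T^{-1/8}$ and use (11) there. The vertical sides contribute only $\mathrm{Im}\,\Xi$, and (12) is integrable in $y$. Hence

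$$\frac1m\sum_{\alpha\in B_j}\mathrm{Re}\,\Xi(\epsilon_\alpha-i/T)\le o(1)\big(\|Z\|_\circ+\|Z\|_\circ^{4/3}\big).$$

*Step 4: the linear part.* Let $\bar r=m^{-1}\sum_{\alpha\in B_j}\mathrm{Re}\,r_{\epsilon_\alpha-i/T}$. Since $1\ll T\ll m$, this function is bounded and tends to $\frac121_j$ except at the ends of $I_j$. For $|\omega|>4$ it is at most $C/(T\omega^2)$. So $\|\chi^{-2}(\bar r-\frac121_j)\|_{L^4}=o(1)$, and by Lemma 4(ii),

$$\mathrm{Re}\,\mathrm{tr}\,\bar R_jZ\le\mathrm{Re}\,\mathrm{tr}\,G_j^0A+\tfrac12\,\mathrm{tr}\,1_j\tilde P+o(1)\|P\|_\circ .$$

Combining the four steps, using (10), and letting $\theta\to0$ sufficiently slowly, we obtain (9). ∎

## 5. Including the interaction

Proposition 6 says that the average behaves as if $\mathbf G$ took its values in $\mathcal K$. The average is not positive, so the corresponding statement for (4) needs a proof.

**Proposition 7.** *Let $\Phi_*=\max_{\mathcal K}\mathrm{Re}\,\Phi$. For sufficiently small $\lambda$,* $\ |\langle e^{m\Phi(\mathbf G)}\rangle|\le e^{m(\Phi_*+6)}$.

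*Proof.* By Lemma 4(ii) there is $C_0$ with $\mathsf s_0\le1+C_0p$. We smooth the support function by putting

$$\mathsf s_1(A)=\mathrm{Re}\,A\cdot G^0+\min_B\,[\mathsf s_0(A-B)+C_0p(B)].$$

This function is convex, and $\mathsf s-1\le\mathsf s_1\le\mathsf s$. Its subgradients belong to $\mathcal K$, because $\mathsf s_1(A+B)\le\mathsf s_1(A)+\mathsf s(B)$. For $0\le\tau\le1$ and a small constant $0<\eta<1$, define

$$u_\tau(A)=\langle e^{mA\cdot\mathbf G+\tau m\Phi(\mathbf G)}\rangle,\qquad\mathsf h_\tau(A)=\mathsf s_1(A)+\eta(1+\tau)p(A)+5+\tau(\Phi_*+1).$$

The Clarkson–McCarthy inequality [16], $p(A+B)+p(A-B)\le2p(A)+2p(B)$, implies

$$\mathsf h_\tau(A+B)+\mathsf h_\tau(A-B)-2\mathsf h_\tau(A)\le Cp(B).\tag{13}$$

We claim that $|u_\tau(A)|<e^{m\mathsf h_\tau(A)}$ for all $\tau$ and $A$. The case $\tau=1$, $A=0$ is the proposition.

For $\tau=0$ the claim follows from Proposition 6. Moreover, $u_\tau$ is a polynomial in $A$, while $\mathsf h_\tau$ grows faster than linearly. So if the claim fails, there is a first $\tau>0$ at which equality holds at some $A$. At this point

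$$\mathrm{Re}\,\langle\!\langle\Phi(\mathbf G)\rangle\!\rangle=m^{-1}\partial_\tau\log|u_\tau(A)|\ge\Phi_*+1+\eta p(A),\tag{14}$$

where $\langle\!\langle\,\cdot\,\rangle\!\rangle=\langle\,\cdot\ e^{mA\cdot\mathbf G+\tau m\Phi}\rangle/u_\tau(A)$.

Choose a subgradient $G=G'+G''$ of $\mathsf h_\tau$ at $A$, with $G'\in\mathcal K$ and $\|G_j''\|_*\le3\eta\|A_j\|_\circ^{1/3}$. By Lemma 4(iii), $[G'']^4\le C\eta^4p(A)$. Convexity and (13) give

$$\mathsf h_\tau(A+B)\le\mathsf h_\tau(A)+\mathrm{Re}\,B\cdot G+Cp(B).$$

Since $|u_\tau|\le e^{m\mathsf h_\tau}$ everywhere, with equality at $A$, it follows that

$$\big|\langle\!\langle e^{mB\cdot(\mathbf G-G)}\rangle\!\rangle\big|\le e^{Cmp(B)}\quad\text{for all complex }B.$$

Put $\rho=(T/m)^{1/4}\log m$. If $B$ has at most four nonzero entries, each of modulus $1/(m\rho)$, the right side is bounded, by Lemma 4(i). Cauchy's estimate shows that the average of any product of $k\le4$ entries of $\mathbf G-G$ is at most $C\rho^k$ in modulus.

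Now expand (5) around $G'$, recalling that $\lambda^2,|z|\le C/T$ and $[G']\le C$. The family with all entries equal to $\rho$ has $[\rho]^4\le CT\rho^4=o(1)$. With $s=[G'']+[\rho]$, Hölder's inequality gives

$$|\langle\!\langle\Phi(\mathbf G)\rangle\!\rangle-\Phi(G')|\le C(s+s^4)+\frac{CT}m(1+s^4)\le\frac12+C\eta^4p(A).$$

The term with $T/m$ accounts for $r_{xy}$. The constants do not depend on $\eta$. Choosing $C\eta^3\le1$, we contradict (14). ∎

## 6. The collision integral and the Fermi–Dirac distribution

It remains to estimate $\Phi_*$. In this section $C$ denotes absolute constants. A *test function* is a real $g$ on $[0,1]$ with $|g|\le1$ and Lipschitz constant at most 1.

For $G\in\mathcal K$, the matrices $W_j^\pm=\frac12w_j\pm Q_j$ are positive semidefinite. Put $g_j=g(j/J)$ and

$$W_g^\pm=\sum_jg_jW_j^\pm,\qquad w_g=W_g^++W_g^-.$$

We omit the subscript when $g=1$. All products and complex conjugates of these matrices below are entrywise. Define

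$$\mathcal B_g=\mathrm{Re}\Big[W_g^+W^+\,\overline{W^-}^{\,2}-W_g^-W^-\,\overline{W^+}^{\,2}\Big].$$

The terms of fourth order in $Q$ cancel in this expression. More precisely, substituting $W_g^+=w_g-W_g^-$ and $W^+=w-W^-$ one factor at a time gives

$$|\mathcal B_g|\le C(|w|+|w_g|)\big(|W^+|^2+|W^-|^2\big).\tag{15}$$

The entries of $w$ and $w_g$ vanish between different branches, and are at most $C/|t_x-t_y|$ on a branch. Hence $\mathcal B_g$ has a short memory, even though $Q$ need not.

For a profile $\nu$, write $\nu'=1-\nu$. Form the same expression $\mathcal B_g(t)$ from the functions $W_g^-(t)=\int g\nu e^{-i\epsilon t}d\epsilon$ and $W_g^+(t)=\int g\nu'e^{-i\epsilon t}d\epsilon$. Its integral is the Boltzmann–Nordheim collision integral,

$$\mathcal C(g,\nu)=\int\mathcal B_g(t)\,dt=2\pi\int g(\epsilon_1)\,(\nu_1'\nu_2'\nu_3\nu_4-\nu_1\nu_2\nu_3'\nu_4')\,\delta(\epsilon_1+\epsilon_2-\epsilon_3-\epsilon_4)\,d^4\epsilon,$$

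where $\nu_i=\nu(\epsilon_i)$. By (15) and Plancherel's theorem, the region $|t|>\ell$ contributes $O(1/\ell)$. So $\mathcal C(g,\cdot)$ is continuous on $\mathcal P$. The maximum over test functions, $\mathcal R(\nu)=\max_g|\mathcal C(g,\nu)|$, is lower semicontinuous, and $\mathcal R(1-\nu)=\mathcal R(\nu)$.

We need the following form of the H-theorem, in which $\nu$ may take the values 0 and 1.

**Lemma 8.** *If $\mathcal R(\nu)=0$, then $\nu\in\mathcal F$.*

*Proof.* Put $\mathsf G=\nu_1'\nu_2'\nu_3\nu_4$ and $\mathsf L=\nu_1\nu_2\nu_3'\nu_4'$, and integrate over the energy shell. By symmetry and approximation, $\int\mathsf G\,g(\epsilon_1)=\int\mathsf G\,g(\epsilon_3)$ for every bounded measurable $g$.

Take for $g$ the truncated positive and negative parts of $l=\log(\nu/\nu')$. Since $\nu'l_+\le1$ and $\nu l_-\le1$, monotone convergence shows that all $\mathsf G\,l_i$, and likewise all $\mathsf L\,l_i$, are integrable. The identity therefore holds for $g=l$, and symmetrization gives $\int(\mathsf G-\mathsf L)\log(\mathsf G/\mathsf L)=0$ over the set $\mathsf G+\mathsf L>0$. So $\mathsf G=\mathsf L$ almost everywhere.

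Extend $\nu,\nu'$ by zero and introduce the continuous functions $a=\nu*\nu$ and $a'=\nu'*\nu'$. Then

$$\nu'(x)\nu'(y)\,a(x+y)=\nu(x)\nu(y)\,a'(x+y)\quad\text{a.e.}\tag{16}$$

If $\nu>0$ at two Lebesgue points $x,y$, then $a(x+y)>0$, and similarly for $\nu'$. Together with (16), this shows that the open set $D=\{x:a(2x)a'(2x)>0\}$ coincides with $\{0<\nu<1\}$ up to a null set. It contains the midpoint of any two of its points, so it is an interval.

If $D$ is empty, the open sets $\{a(2x)>0\}$ and $\{a'(2x)>0\}$ agree almost everywhere with $\{\nu=1\}$ and $\{\nu=0\}$. They are intervals for the same reason, so $\nu$ is a Fermi step.

Otherwise $D=(0,1)$, since (16) fails when $x$ and $(x+y)/2$ lie in $D$ and $y$ does not. Then $l(x)+l(y)$ is almost everywhere a continuous function of $x+y$, so $l$ is affine. ∎

By Lemma 8 and compactness, there is $C_1=C_1(\phi,\delta)>0$ such that

$$\phi\le\delta+C_1\mathcal R^2\quad\text{on }\mathcal P.\tag{17}$$

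**Proof of (2).** Let $G\in\mathcal K$. The errors in (7), the terms $r_{xy}$, and the terms $x=y$ change $\Phi(G)$ by $o(1)$. With the errors in (7) dropped, $G_{xy}^2G_{yx}^2$ for $x\ne y$ equals $(W^+_{xy}\overline{W^-_{xy}})^2$ or its complex conjugate. So the real part of the first term in (5) is $-\lambda^2\mathcal D/16+o(1)$, where

$$\mathcal D=\sum_{\mathbf j}(\sigma,M_{\mathbf j}\sigma),\qquad M_{\mathbf j}=W^+_{j_1}W^+_{j_2}\overline{W^-_{j_3}W^-_{j_4}},\qquad(\xi,M\xi')=\Delta^2\sum_{x,y}\xi_xM_{xy}\xi'_y .$$

By the Schur product theorem each $M_{\mathbf j}$ is positive semidefinite. For any real vectors $\xi_{\mathbf j}$, therefore,

$$\mathcal D\ge\sum_{\mathbf j}\big[2\,\mathrm{Re}(\xi_{\mathbf j},M_{\mathbf j}\sigma)-(\xi_{\mathbf j},M_{\mathbf j}\xi_{\mathbf j})\big].\tag{18}$$

Let $\nu^x$ be the step profile with values $\nu_j^x=JW^-_{j,xx}\in[0,1]$. The profile $n^x$ in (5) is either $\nu^x$ or $1-\nu^x$. Choose a test function $g^x$ attaining $\mathcal R(\nu^x)$, and take

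$$\xi_{\mathbf j,x}=a_x\sigma_x\,(g^x_{j_1}+g^x_{j_2}-g^x_{j_3}-g^x_{j_4}),\qquad a_x\in\mathbb R .$$

The linear term in (18) equals $4\Delta\sum_xa_xc_x$, where $c_x=\Delta\sum_y(\mathcal B_{g^x})_{xy}$. In the quadratic term, summation over $\mathbf j$ produces 16 products of four entries. Each has at least two factors without a test function, so by (8) it is at most $|W_{xy}^+|^2+|W^-_{xy}|^2$. By (8) again, the quadratic term is at most $64\pi\Delta\sum_xa_x^2$. Optimizing over $a_x$, we find

$$\mathcal D\ge\frac\Delta{16\pi}\sum_xc_x^2.\tag{19}$$

It remains to identify $c_x$. By (8) and (15), the terms with $|t|>\ell$, where $t=t_x-t_y$, contribute $O(1/\ell)$. Each band has width $1/J$, so on a given branch

$$W^-_{j,xy}=\nu_j^x\,w_{j,xy}+O(|t|/J^2).$$

Thus $(W_g^\pm)_{xy}$ differs by $O((1+|t|)/J)$ from the function $W_g^\pm(t)$ of the profile $\nu^x$. Taking $\ell=J^{1/3}$, we obtain

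$$c_x=\mathcal C(g^x,\nu^x)+O(J^{-1/3})\qquad(\ell\le t_x\le T-\ell).$$

The remaining times contribute $O(h\ell)=o(1)$ to the second term in (5). Since $n^x$ is real, (17) and (19) give

$$\mathrm{Re}\,\Phi(G)\le\Big(hC_1-\frac{\lambda^2}{256\pi}\Big)\Delta\sum_xc_x^2+2hT\big(\delta+CC_1J^{-2/3}\big)+o(1).$$

Choose $\kappa=1/(256\pi C_1)$ and $J$ large. Then $\Phi_*\le4\delta hT+o(1)$, and (2) follows from (4) and Proposition 7. This completes the proof of Proposition 3. ∎

## 7. Compound states and their transition strengths

Let $\xi_\alpha=[a_\alpha,\hat V]$ and $\Theta=\|\sum_\alpha\xi_\alpha^\dagger\xi_\alpha\|+\|\sum_\alpha\xi_\alpha\xi_\alpha^\dagger\|$.

**Lemma 9.** *With probability at least $1-e^{-2m}$, one has $\Theta\le Cm$ and $\|\hat V\|\le Cm$, where $C$ is an absolute constant.*

*Proof.* Each $\xi_\alpha$ is a sum of at most $m^3$ terms $m^{-3/2}V_{\alpha\beta\gamma\delta}\,b$, with $b=a_\beta^\dagger a_\delta a_\gamma$. Each independent Gaussian variable occurs in at most four terms altogether.

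Let $\xi'$ be an independent copy. Symmetrization and a rotation of the two copies give

$$\mathbb E\Big\|\sum\xi_\alpha^\dagger\xi_\alpha\Big\|\le Cm+2\,\mathbb E\Big\|\sum\xi_\alpha'^\dagger\xi_\alpha\Big\|.$$

For fixed $\xi$, the last sum is a series $\sum_pg_pD_p$ in standard Gaussian variables. Its variance parameter $v=\max(\|\sum D_p^\dagger D_p\|,\|\sum D_pD_p^\dagger\|)$ satisfies

$$v\le\frac C{m^3}\Big(\Big\|\sum_{\alpha,b}\xi_\alpha^\dagger bb^\dagger\xi_\alpha\Big\|+\Big\|\sum_{\alpha,b}b^\dagger\xi_\alpha\xi_\alpha^\dagger b\Big\|\Big)\le C\Theta .$$

The expected norm of such a series is at most $(2v\log2^{m+1})^{1/2}$ [17]. Treating $\sum\xi_\alpha\xi_\alpha^\dagger$ in the same way, we get $\mathbb E\Theta\le Cm+C(m\,\mathbb E\Theta)^{1/2}$, and so $\mathbb E\Theta\le Cm$.

The function $\Theta^{1/2}$ is a seminorm of $V$, bounded by $C\|V\|_2$. Gaussian concentration gives the first claim. The second follows from $\hat V=\frac12\sum a_\alpha^\dagger\xi_\alpha$. ∎

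**Proof of Theorem 1.** The map $\mathsf p$ is continuous and injective on the compact set $\mathcal F$. Hence there is $C_2$ such that $d(f,f')^2\le\delta+C_2|\mathsf p(f)-\mathsf p(f')|^2$ on $\mathcal F$. By the definition of $f_{n,E}$, the functionals

$$\phi(\nu)=d(\nu,f_{n,E})^2-\delta-4C_2\,|\mathsf p(\nu)-(n/m,E/m)|^2$$

are nonpositive on $\mathcal F$. For $|E|\le3m$ they form a bounded equicontinuous family. Applying Proposition 3 to a finite $\delta$-net, chosen independently of $m$, we bound all their time averages by $7\delta$.

For an $n$-particle state, the first component of $\mathsf p(\hat\nu)$ is $n/m$. By Lemma 9 the second is $H/m+O(\lambda)$ in norm. So for $T=K\lambda^{-2}$ the left side of (1) is at most

$$8\delta+8C_2\big(\|(H-E)\psi\|^2/m^2+C\lambda^2\big).$$

A longer time interval is covered by intervals of this length, at the cost of a factor 2. For $|E|>3m$, (1) is trivial because $d\le1$ and $\|H\|\le2m$. Rename $\delta$, increase $K$, and decrease $\lambda_0$. ∎

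**Proof of Theorem 2.** The strengths obey two sum rules:

$$\sum_2S_{\alpha\beta}^{12}=\langle1|\hat n_\alpha(1-\hat n_\beta)|1\rangle,$$

$$\sum_2S_{\alpha\beta}^{12}(E_2-E_1-\epsilon_\beta+\epsilon_\alpha)^2=\lambda^2\big\|(\xi_\beta^\dagger a_\alpha-a_\beta^\dagger\xi_\alpha)|1\rangle\big\|^2 .$$

Summed over $\alpha\ne\beta$, the first equals $n(m-n)$. The second is at most $2\lambda^2m\Theta\le C\lambda^2m^2$. Chebyshev's inequality gives the bound for $S(\Lambda)$ in (b).

In (a), the second sum rule allows us to replace $E_2-E_1$ by $\epsilon_\beta-\epsilon_\alpha$ with error $O(\lambda)$. Up to $O(1/m)$, the sum is then the expectation of

$$\iint\hat\nu(\epsilon)[1-\hat\nu(\epsilon')]\,g(\epsilon,\epsilon',\epsilon'-\epsilon)\,d\epsilon\,d\epsilon' .$$

These functionals are bounded and equicontinuous on $\mathcal P$, so (a) follows from Theorem 1.

It remains to bound $S_d(\Lambda)$. It is at most the largest weight which the energy distribution of an $n$-particle basis state gives to an interval of length $2\Lambda\lambda$. For a basis state of unperturbed energy $E_i$, put

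$$\varphi_i(s)=\langle i|e^{-it(H-E_i)}|i\rangle,\qquad t=\frac s{\lambda\sqrt m}.$$

Note that $t\to0$ for bounded $s$. In the averaged Dyson series, the term of order $2k$ is at most $s^{2k}/(4^kk!)$ in modulus. For fixed $k$ the free phases tend to 1, and coincidences of orbital indices contribute $O(1/m)$. In the other terms, different Wick pairs act on disjoint orbitals and commute. Each pair must move two particles to two empty orbitals and back. With $\varrho=n/m$, this gives

$$\mathbb E\varphi_i(s)=e^{-s^2\varrho^2(1-\varrho)^2/8}+o(1)\qquad(m\to\infty),$$

uniformly in $i$ and in bounded $s$.

The two-body density matrix of any $n$-fermion state, normalized to trace $n(n-1)$, has Hilbert–Schmidt norm at most $\sqrt5\,n$ [18]. Hence $\|\hat V\|\le Cm^{-1/2}\|V\|_2$, and $\varphi_i(s)$ is a Lipschitz function of $V$ with constant $Cs/m$.

Fix $s_0$. Gaussian concentration and a union bound over at most $2^m$ basis states show that, with probability tending to 1, $\int_0^{s_0}|\varphi_i|\,ds\le C_\delta$ for all $i$ with $\delta\le\varrho\le1-\delta$. The constant $C_\delta$ does not depend on $s_0$. By Esseen's inequality, an energy interval of length $\lambda\sqrt m/s_0$ has weight at most $Cs_0^{-1}\int_0^{s_0}|\varphi_i|\,ds$. Choosing $s_0$ large, and then $m$ large, we obtain $S_d(\Lambda)\le\delta$. ∎

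## 8. Conclusions

We have shown that a weak Gaussian two-body interaction between fermions on many nearly equidistant orbitals leaves, with overwhelming probability, no eigenstate whose coarse-grained occupation numbers are far from the Fermi–Dirac distribution. No assumption on the statistics of the eigenvector components was made. The same estimate gives time-averaged relaxation from every initial state with a sharp energy density, on the golden-rule time scale.

For the transition strengths, the smoothed statistical formula is thereby justified for each compound state. The correlations found in [1] determine the width of the lines. Most of the exact strength lies within a distance of order $\lambda$ from the single-particle transition energy, where the diagonal approximation has vanishing weight.

The occupation numbers of single orbitals, the precise shape of the correlation resonance, and the case of strong coupling are not covered by these results. The condition $m\ge\lambda^{-5}$ comes from the method and is not expected to mark the border of chaos.

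## References

1. V. V. Flambaum, G. F. Gribakin and F. M. Izrailev, Phys. Rev. E **53**, 5729 (1996); cond-mat/9607067.
2. V. V. Flambaum, F. M. Izrailev and G. Casati, Phys. Rev. E **54**, 2136 (1996).
3. V. V. Flambaum and F. M. Izrailev, Phys. Rev. E **56**, 5144 (1997).
4. V. K. B. Kota, A. Relaño, J. Retamosa and M. Vyas, arXiv:1102.0528.
5. J. M. Deutsch, Phys. Rev. A **43**, 2046 (1991); M. Srednicki, Phys. Rev. E **50**, 888 (1994).
6. S. Goldstein, D. A. Huse, J. L. Lebowitz and R. Tumulka, arXiv:1610.02312.
7. G. Cipolloni, L. Erdős and D. Schröder, Commun. Math. Phys. **388**, 1005 (2021).
8. B. Roos, S. Sugimoto, S. Teufel, R. Tumulka and C. Vogel, arXiv:2408.15832; H. Tasaki, arXiv:2609.21757.
9. T. Benoist, V. Jakšić, C.-A. Pillet, A. Szczepanek and C. Vogel, arXiv:2611.12701.
10. Y. He, arXiv:2607.18998 and arXiv:2609.35024.
11. P. S. Madsen, P. T. Nam, H. Spohn and M.-B. Tran, arXiv:2605.13499.
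12. D. Sutter, M. Berta and M. Tomamichel, Commun. Math. Phys. **352**, 37 (2017).
13. S. Sachdev and J. Ye, Phys. Rev. Lett. **70**, 3339 (1993).
14. L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, Sec. 4.5.
15. J.-C. Mourrat, Ann. H. Lebesgue **4**, 453 (2021).
16. B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (AMS, 2005); C. A. McCarthy, Israel J. Math. **5**, 249 (1967).
17. J. A. Tropp, *An Introduction to Matrix Concentration Inequalities*, arXiv:1501.01571, Theorem 4.1.1.
18. M. R. Christiansen, arXiv:2305.00834, Theorem 1.
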